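# RE-SELECTING THE BANDWIDTH BY CROSS-VALIDATION SLOWS THE MINIMUM-ENTROPY ESTIMATOR TO THE RATE $n^{-3/10}$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The regression estimator of Pronzato and Thierry minimises the entropy of a symmetrized kernel estimate of the density of the residuals. We study it with a Gaussian kernel and a bandwidth recomputed, at each parameter value, by least-squares cross-validation on the symmetrized residuals. The model is smooth and identifiable, and the design has finite support. For symmetric errors with a smooth density, finite Fisher information and a finite mean, the estimator is asymptotically normal at the rate $n^{-3/10}$. Its efficiency is therefore zero, although the same bandwidth, once held fixed, gives an efficient estimator. For the location model with Student errors having $\alpha\le1$ degrees of freedom we find the exact exponent of convergence, which decreases to $1/20$ as $\alpha\to0$.

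*Key words and phrases.* Entropy, cross-validation, regression, adaptive estimation, rate of convergence.

## 1. INTRODUCTION

Let the observations follow the model
$$y_i=\eta(\bar\theta,\xi_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
The following two assumptions hold throughout.

**(A1)** The point $\bar\theta$ is interior to a compact set $\Theta\subset\mathbb R^p$, and $\eta$ is twice continuously differentiable in $\theta$. The $\xi_i$ are i.i.d., independent of the errors, and take the values $\xi^1,\dots,\xi^m$ with probabilities $w_j>0$. No other $\theta\in\Theta$ gives the same responses as $\bar\theta$ at these points. The matrix $V=\sum_jw_j\nabla\eta(\bar\theta,\xi^j)\nabla\eta(\bar\theta,\xi^j)^\top$ is positive definite.

**(A2)** The errors are i.i.d. with an even density $f$ in the Sobolev space $H^3(\mathbb R)$, and $\mathcal I(f)=\int f'^2/f<\infty$.

A third assumption is used only where it is mentioned.

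**(A3)** $E|\epsilon_1|<\infty$.

The Fisher information matrix is $M=\mathcal I(f)V$. We write $\varphi$ for the standard normal density, $G_h(x)=G(x/h)/h$ for any function $G$, and $\|\cdot\|$ for the $L^2$ norm.

Let $e_i=y_i-\eta(\theta,\xi_i)$, and let $X_1,\dots,X_N$ be the $N=2n$ points $\pm e_i$. Pronzato and Thierry [14] estimate $\bar\theta$ by minimising
$$J(\theta,h)=-\int\hat f\log\hat f,\qquad \hat f(x)=\frac1N\sum_k\varphi_h(x-X_k). \tag{1.2}$$
Their Section 2 selects $h$ by least-squares (LS) cross-validation, and repeats the selection at every $\theta$. We apply this rule to the points from which $\hat f$ is built. With
$$CV(\theta,h)=\int\hat f^2-\frac{2}{N(N-1)}\sum_{k\ne l}\varphi_h(X_k-X_l),$$
this gives
$$\hat h(\theta)=\arg\min_{h>0}CV(\theta,h),\qquad \hat\theta_{cv}=\arg\min_{\theta\in\Theta}J(\theta,\hat h(\theta)). \tag{1.3}$$
Both minimisations are global, and the entropy is not truncated.

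The theory in [14] gives consistent local minimisers of a truncated criterion with a deterministic bandwidth. That paper ends by asking whether the untruncated estimator can be efficient without knowledge of $f$. Its simulations show a loss of accuracy under cross-validation, which is attributed to undersmoothing.

For (1.3) the answer is negative. Put
$$h_n=(4\sqrt\pi\,n\|f''\|^2)^{-1/5},\qquad \kappa=1-2(2/3)^{7/2}+2^{-7/2}\approx0.6045 .$$
Under (A1)–(A3), Theorem 4.2 states that
$$\sqrt{nh_n^2}\,(\hat\theta_{cv}-\bar\theta)\xrightarrow{d}\mathcal N\Big(0,\ \frac{6\kappa}{5}\,\frac{\|f\|^2}{\|f''\|^2}\,V^{-1}\Big). \tag{1.4}$$
The error is thus of exact order $n^{-3/10}$, even for normal errors. The size of the bandwidth is not the cause, since fixing it at $\hat h(\tilde\theta)$, for any pilot $\tilde\theta$, gives an efficient estimator (Corollary 4.3).

The cause is the dependence of $\hat h$ on $\theta$. Entropy increases with $h$, so the outer minimisation favours those $\theta$ at which cross-validation happens to return a small bandwidth. Now $\log\hat h(\theta)$ fluctuates by $h_n^{1/2}$ over distances $h_n$. This adds a random slope of order $h_n^2\cdot h_n^{-1/2}$ to the criterion, which exceeds the score, of order $n^{-1/2}$. Heavy tails amplify the effect. In the location model with Student errors, the exponent of convergence can be arbitrarily close to $1/20$ (Theorem 5.3).

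Efficient estimators for an unknown symmetric $f$ go back to Stone [16], Beran [1] and Bickel [2]. Entropy minimisation is related to their constructions in [17], and a kernel likelihood is studied in [18]. Corollary 4.3 belongs to that tradition and serves here as a control. For a single sample, the fluctuation of the cross-validated bandwidth, of relative order $n^{-1/10}$, was found by Hall and Marron [8]. Proposition 2.2 follows their use of degenerate $U$-statistics, but treats the bandwidth as a process in $\theta$.

In single-index models a data-driven bandwidth preserves the root-$n$ rate when it is chosen jointly with $\theta$, through the same criterion [5, 9]. Ichimura and Lee [11] treat first stages that depend on $\theta$, and [4] studies how tuning affects limit distributions. Degenerate $U$-statistics dominate other semiparametric estimators when the bandwidth is very small [3]. We know of no earlier limit law for (1.3), and of no earlier proof that this nested selection destroys the root-$n$ rate.

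Section 2 studies $\hat h(\theta)$, and Section 3 the criterion $J$. They are combined in Section 4. Section 5 treats normal and Student errors, and Section 6 concludes.

## 2. THE CROSS-VALIDATED BANDWIDTH AS A FUNCTION OF THE PARAMETERS

Define $j(i)$ by $\xi_i=\xi^{j(i)}$, and let $d_j=\eta(\bar\theta,\xi^j)-\eta(\theta,\xi^j)$. Then $e_i=\epsilon_i+d_{j(i)}$. We regard $J$, $CV$ and $\hat h$ as functions of $d$ on a fixed cube $D\subset\mathbb R^m$, centred at $0$ and containing $d(\Theta)$. The points $X_k$ have average density
$$g_d=\tfrac12\sum_jw_j[f(\cdot-d_j)+f(\cdot+d_j)],\qquad \tilde g_d(\omega)=\tilde f(\omega)\sum_jw_j\cos(\omega d_j),$$
where a tilde denotes the Fourier transform.

An event has *overwhelming probability* if its complement has probability $O(n^{-q})$ for every $q$. We write $X\prec a$, or $X=O_\prec(a)$, if for each $\delta>0$ the bound $|X|\le n^\delta a$ holds with overwhelming probability, simultaneously for all values of the free parameters. The constants $c,C>0$ may change from line to line.

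We use two inequalities. The Dvoretzky–Kiefer–Wolfowitz inequality [12] gives, simultaneously for all $G$ of bounded variation,
$$\frac1n\sum_{j(i)=j}G(\epsilon_i)-w_j\int Gf\prec n^{-1/2}\big(\|G\|_\infty+\mathrm{TV}(G)\big). \tag{2.1}$$
Next, let $k_{ii'}$ be canonical kernels of independent variables $Z_i$, that is, kernels with mean zero in each argument. Suppose that they are bounded by $a$, and that their second moment in either argument is at most $b^2$, whatever the other argument. Then [6, Theorem 3.3] and [10] give, for $y\ge1$,
$$P\Big\{\Big|\sum_{i\ne i'}k_{ii'}(Z_i,Z_{i'})\Big|>C(nby^{3/2}+ay^2)\Big\}\le Ce^{-y}. \tag{2.2}$$
The sum is therefore $\prec nb+a$. Such bounds become uniform in $(d,h)$ by a union bound over a grid of polynomial size, since the derivatives of the sums below are bounded by powers of $n$. We write $k^\circ$ for the canonical part of a kernel $k$ in Hoeffding's decomposition.

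Let $R=1/(2\sqrt\pi)$, $L=\varphi_{\sqrt2}-2\varphi$ and $\Lambda=-(xL)'$. Then $h\partial_hL_h=\Lambda_h$, and
$$\tilde\Lambda(\omega)=2\omega^2(e^{-\omega^2/2}-e^{-\omega^2})=\omega^4+O(\omega^6),\qquad 0\le\tilde\Lambda(\omega)\le\omega^4 .$$
Define
$$Q(d,h)=\frac{2nh^2}{R}\,\partial_hCV,\qquad B(d,h)=\frac1{2\pi}\int\tilde\Lambda(h\omega)\tilde g_d(\omega)^2d\omega,$$
$$U(d,h)=\frac h{Rn}\sum_{i\ne i'}[\Lambda_h(e_i-e_{i'})+\Lambda_h(e_i+e_{i'})]^\circ .$$
A *scaled derivative* is a product of operators $h\partial_h$ and $h\partial_{d_j}$.

**Lemma 2.1.** *For $d\in D$ and $n^{-2}\le h\le1$,*
$$Q=-1+\frac{2nh}RB+U+\mathcal E,\qquad U\prec h^{1/2},\qquad \mathcal E\prec(h+n^{-1/2})(1+nh^5).$$
*The scaled derivatives of $U$ and $\mathcal E$ of order at most two obey the same bounds.*

*Proof.* We have $CV=R/(Nh)+N^{-2}\sum_{k\neq l}[L-\frac2{N-1}\varphi]_h(X_k-X_l)$. Hence, for every $h>0$,
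$$Q=-1+\frac h{Rn}\sum_{i\ne i'}[\Lambda_h(e_i-e_{i'})+\Lambda_h(e_i+e_{i'})]+\mathcal E_0, \tag{2.3}$$
$$\mathcal E_0=\frac1{Rn}\sum_i\Lambda\Big(\frac{2e_i}h\Big)+\frac2{RN(N-1)}\sum_{k\ne l}(x\varphi)'\Big(\frac{X_k-X_l}h\Big).$$
The term $\mathcal E_0$ is bounded. Since $f$ is bounded, (2.1) also gives $\mathcal E_0\prec h+n^{-1/2}$.

The sum in (2.3) equals
$$2n(n-1)B+4(n-1)\sum_i[(\Lambda_h*g_d)(e_i)-B]+\frac{Rn}hU .$$
By the Cauchy–Schwarz inequality,
$$\|\Lambda_h*g_d\|_\infty\le C\|f'''\|\Big(\int\tilde\Lambda(h\omega)^2\omega^{-6}d\omega\Big)^{1/2}\le Ch^{5/2}.$$
By Hoeffding's inequality, the linear term therefore contributes $O_\prec(n^{1/2}h^{7/2})$ to $Q$, and $n^{1/2}h^{7/2}\le h(1+nh^5)$. Replacing $n-1$ by $n$ in the mean costs $O(h^5)$. Finally, (2.2) with $a=C/h$ and $b^2=C/h$ gives $U\prec h^{1/2}$.

Scaled derivatives commute with Hoeffding's projections. They replace the kernels by other Schwartz functions, with bounded coefficients depending on $j(i)$ and $j(i')$. In the linear term, the Fourier multiplier still vanishes to order four at zero. The same estimates therefore apply. ∎

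For a constant $A>1$, let $\mathcal H_n=[h_n/A,Ah_n]$. Let $W=\mathrm{diag}(w_j)$.

**Proposition 2.2.** *There is an $A$ such that, with overwhelming probability, $CV(d,\cdot)$ has a unique minimiser $\hat h(d)$ on $(0,\infty)$ for every $d\in D$. This minimiser lies in $\mathcal H_n$ and is smooth in $d$. The function $t(d)=\log(\hat h(d)/h_n)$ satisfies*
$$\nabla t\prec h_n^{-1/2},\qquad\nabla^2t\prec h_n^{-3/2}, \tag{2.4}$$
$$t(d)=-\tfrac15U(d,h_n)+O(|d|^2)+O_\prec(h_n), \tag{2.5}$$
$$h_n^{1/2}\nabla t(0)\xrightarrow{d}\mathcal N(0,\sigma^2W),\qquad\sigma^2=\tfrac{24}5\sqrt\pi\,\kappa\|f\|^2 . \tag{2.6}$$

*Proof.* We first determine the sign of $Q$ on three ranges of $h$.

For $h\le n^{-2}$, use $|\Lambda(x/h)|\le C\varphi_2(n^2x)$. The sums $\sum_{i\neq i'}\varphi_2(n^2(e_i\pm e_{i'}))$ have bounded mean and bounded linear part. Their canonical part is $\prec1$ by (2.2). Thus (2.3) gives $Q=-1+O_\prec(n^{-1/2})<0$.

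For $h\ge n^{-1/20}$, two applications of (2.1) to (2.3) give $Q=2nhB/R+O_\prec(n^{1/2})$. Since $\tilde g_d\ge1/2$ on a fixed neighbourhood of zero, $B\ge c\min(h^4,h^{-1})$. Hence $nhB\ge cn^{3/4}$ and $Q>0$.

On the remaining range, use $B=h^4\|g_d''\|^2+O(h^6)$. The ratio $\gamma(d)=\|g_d''\|^2/\|f''\|^2$ lies in $[c,1]$ and equals $1+O(|d|^2)$. Lemma 2.1 gives
$$Q=-1+(h/h_n)^5\gamma(d)+o(1)(1+nh^5).$$
All zeros of $Q$ therefore lie in $\mathcal H_n$ for a suitable $A$. On that interval,
$$h\partial_hQ=5(h/h_n)^5\gamma(d)+O_\prec(h_n^{1/2})\ge c .$$
The zero is consequently unique and smooth in $d$, and it is the global minimiser.

On $\mathcal H_n$, the derivatives of $nhB$ in $(d,\log h)$ of order at most two are bounded, because $f\in H^3$. Implicit differentiation and Lemma 2.1 give (2.4). At the zero,
$$e^{5t}\gamma(d)=1-U(d,\hat h)+O_\prec(h_n).$$
This first gives $t=O(|d|^2)+O_\prec(h_n^{1/2})$. Since $U(d,\hat h)-U(d,h_n)\prec h_n^{1/2}|t|$, it then gives (2.5).

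For (2.6), write $h=h_n$. As $\nabla_dB(0,\cdot)=0$ and $t(0)\prec h^{1/2}$,
$$\nabla t(0)=-\frac{\nabla_dU(0,h)+O_\prec(1)}{5+o_P(1)} .$$
Fix a nonzero $u\in\mathbb R^m$, and let $Z_i=(u_{j(i)},\epsilon_i)$. Then $u^\top\nabla_dU(0,h)=(Rn)^{-1}\sum_{i\ne i'}k^\circ(Z_i,Z_{i'})$, where
$$k\big((a,x),(a',x')\big)=(a+a')(\Lambda')_h(x+x')+(a-a')(\Lambda')_h(x-x').$$
This kernel is symmetric and its projections are bounded. The cross term in $Ek^2$ vanishes because $E(a^2-a'^2)=0$. Hence
$$hEk^{\circ2}\to4\,u^\top Wu\,\|\Lambda'\|^2\|f\|^2 .$$

Let $G(z,z')=Ek^\circ(Z,z)k^\circ(Z,z')$. Hall [7, Theorem 1] shows that $\sum_{i\neq i'}k^\circ$ is asymptotically normal, with mean zero and variance $2n^2Ek^{\circ2}$, provided that $EG^2+n^{-1}Ek^{\circ4}=o((Ek^{\circ2})^2)$. Here $Ek^{\circ4}=O(h^{-3})$. Also $|G|\le C+C\sum_\pm(|\Lambda'|*|\Lambda'|)_h(x\pm x')$, so that $EG^2=O(h^{-1})$. The condition holds, and we obtain (2.6) with $\sigma^2=8\|\Lambda'\|^2\|f\|^2/(25R^2)$. Finally,
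$$\|\Lambda'\|^2=\frac2\pi\int\omega^6\big(e^{-\omega^2}-2e^{-3\omega^2/2}+e^{-2\omega^2}\big)d\omega=\frac{15\kappa}{4\sqrt\pi}.\qquad∎$$

## 3. SOME PROPERTIES OF THE ENTROPY CRITERION

In this section $A>1$ is arbitrary. The heat equation $\partial_h\hat f=h\hat f''$ gives de Bruijn's identity [15],
$$\partial_hJ(d,h)=h\,\mathcal I(\hat f). \tag{3.1}$$
Write
$$\hat p_{j,h}(x)=\frac1n\sum_{j(i)=j}\varphi_h(x-\epsilon_i),\qquad q_{j,s}(x)=\tfrac12\hat p_{j,h}(sx-d_j),\quad s=\pm1,$$
so that $\hat f=\sum_{j,s}q_{j,s}$. The functional $\mathcal I(q)=\int q'^2/q$ is homogeneous and subadditive, and smoothing does not increase it. Therefore, for all $d$ and all $h\ge h_0:=h_n/(2A)$,
$$\mathcal I(\hat f)\le\hat{\mathcal I}:=\sum_j\mathcal I(\hat p_{j,h_0}). \tag{3.2}$$

**Lemma 3.1.** *In probability, $\hat p_{j,h}\to w_jf$ in $L^1$, uniformly on $\mathcal H_n$. For every $z\ge1$,*
$$h_n^2E\hat{\mathcal I}\le C\{h_n^2+z/(nh_n)+P(|\epsilon_1|>z)\}, \tag{3.3}$$
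*so that $h_n^2\hat{\mathcal I}\to0$ in probability. Under* (A3), *$\hat{\mathcal I}=O_P(1)$ and $\sqrt{\hat p_{j,h}}\to\sqrt{w_jf}$ in $H^1$, in probability and uniformly on $\mathcal H_n$.*

*Proof.* Take $h=h_0$ and $\hat p=\hat p_{j,h}$. The variance of $\hat p$ in $H^1$ is $O(1/(nh^3))$. Hence $\hat p\to w_jf$ in $H^1$, therefore uniformly, and therefore in $L^1$ by Scheffé's lemma. Further Gaussian smoothing preserves the $L^1$ convergence, uniformly on $\mathcal H_n$.

Fix $x$. Put $a_i=\varphi_h(x-\epsilon_i)1\{j(i)=j\}$, $b_i=(\epsilon_i-x)/h^2$ and $r_i=|\epsilon_i-x|$. Given the design and the $r_i$, the $a_i$ are fixed and the $b_i$ are independent, with means
$$m_i=\frac{r_i}{h^2}\,\frac{f(x+r_i)-f(x-r_i)}{f(x+r_i)+f(x-r_i)} .$$
The conditional mean of $\hat p'^2/\hat p=(\sum a_ib_i)^2/(n\sum a_i)$ is thus at most
$$\frac1n\sum a_im_i^2+\frac{\sum a_i^2b_i^2}{n\sum a_i}\le\frac1n\sum a_im_i^2+\min\Big\{\frac1{nh^3},\ \frac1n\sum a_ib_i^2\Big\}.$$
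Moreover,
$$\frac{[f(x+r)-f(x-r)]^2}{f(x+r)+f(x-r)}\le2\big[\sqrt{f(x+r)}-\sqrt{f(x-r)}\big]^2\le r\int_{x-r}^{x+r}\frac{f'^2}f .$$
Let $T(u)=\int_{|u|}^\infty y^3\varphi(y)dy$, which has integral $3$, and let $\chi(y)=y^2\varphi(y)$. Taking expectations gives
$$E\,\frac{\hat p'^2}{\hat p}\le T_h*\frac{f'^2}f+\frac1{h^2}\min\Big\{\frac1{nh},\ \chi_h*f\Big\}. \tag{3.4}$$
Splitting at $|x|=2z$ bounds the integral of the last term by
$$4z/(nh^3)+h^{-2}P(|\epsilon_1|>z)+Cz^{-2}.$$
This proves (3.3).

Under (A3), choose $z=\delta nh^3$. Since $nh^5\asymp1$, the last bound is $4\delta+o(1)$, so that integral tends to zero. On the compact set $\{f\ge\delta\}$, the $H^1$ convergence gives $\int\hat p'^2/\hat p\to w_j\int f'^2/f$. On its complement, (3.4) bounds the expected integral by $3\int_{\{f<\delta\}}f'^2/f+o(1)$. Letting $\delta\to0$ gives $\mathcal I(\hat p_{j,h_0})\to w_j\mathcal I(f)$.

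Consequently, uniformly on $\mathcal H_n$, the functions $\sqrt{\hat p_{j,h}}$ converge in $L^2$, and their $H^1$ norms are asymptotically no larger than that of the limit. In a Hilbert space, weak convergence together with this bound implies strong convergence. ∎

**Lemma 3.2.** *The following convergences hold in probability, uniformly for $h\in\mathcal H_n$.*

(i) *Uniformly on $D$, the difference $J(d,h)-J(0,h)$ tends to a continuous function that is positive for $d\ne0$.*

(ii) *Under* (A3), *$\nabla_d^2J\to\mathcal I(f)W$ and $\mathcal I(\hat f)\to\mathcal I(f)$, uniformly on $|d|\le\delta_n$, for any sequence $\delta_n\to0$.*

*Proof.* Let $u$ and $v$ range over the pairs $(j,s)$.

(i) Put $\Xi(q)=\sum_uq_u\log(\sum_vq_v/q_u)$. Then
$$J=-\sum_u\int q_u\log q_u-\int\Xi(q),$$
and the first term does not depend on $d$. The function $\Xi$ is continuous and positively homogeneous. Hence, for every $\delta>0$,
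$$|\Xi(q)-\Xi(q^*)|\le\delta(|q|+|q^*|)+C_\delta|q-q^*|.$$
So $\int\Xi$ is uniformly continuous on bounded sets of $L^1$. By Lemma 3.1, the limit exists and equals
$$\sum_{j,s}\frac{w_j}2\mathrm{KL}\big(f(\cdot-sd_j)\,\|\,g_d\big),$$
where KL is the Kullback–Leibler divergence. This is continuous in $d$, and vanishes only at $d=0$.

(ii) Let $\mathcal I_{uv}=\int q_u'q_v'/\hat f$. Since $\partial_{d_j}q_{j,s}=-sq_{j,s}'$, an integration by parts gives
$$\partial_{d_j}\partial_{d_l}J=1\{j=l\}\sum_{s,v}\mathcal I_{(j,s)v}-\sum_{s,s'}ss'\,\mathcal I_{(j,s)(l,s')},\qquad\mathcal I(\hat f)=\sum_{u,v}\mathcal I_{uv}.$$
With $\rho_u=\sqrt{q_u}$, we have $\mathcal I_{uv}=4\int\rho_u'\rho_v'\,\rho_u\rho_v/|\rho|^2$. This is continuous in $\rho\in H^1$. Indeed, the last factor is bounded by one and is continuous where $\rho\ne0$, while $\rho'=0$ almost everywhere on $\{\rho=0\}$. Lemma 3.1 and the continuity of translations give $\mathcal I_{(j,s)(l,s')}\to w_jw_l\mathcal I(f)/4$, and (ii) follows. ∎

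The next proof conditions on the absolute errors, a classical device in adaptive estimation under symmetry. Let $\psi=-f'/f$.

**Lemma 3.3.** *We have $\sup_{\mathcal H_n}|\nabla_dJ(0,h)|=O_P((\hat{\mathcal I}/n)^{1/2})$. Under* (A3), *uniformly on $\mathcal H_n$,*
$$\partial_{d_j}J(0,h)=\frac1n\sum_{j(i)=j}\psi(\epsilon_i)+o_P(n^{-1/2}).$$

*Proof.* Take $d=0$, and put $\ell=\hat f'/\hat f$ and $\hat\psi_h=-\varphi_h*\ell$. Differentiation gives
$$\partial_{d_j}J=n^{-1}\sum_{j(i)=j}\hat\psi_h(\epsilon_i).$$
The function $\hat\psi_h$ is odd and depends only on the $|\epsilon_i|$.

Let $\|u\|_n^2=N^{-1}\sum_ku(X_k)^2$. Jensen's inequality gives $\|\hat\psi_h\|_n^2\le\mathcal I(\hat f)$. Next,
$$h\partial_h\hat\psi_h=-((x^2-1)\varphi)_h*\ell-(\varphi')_h*(h\hat f''/\hat f).$$
The Cauchy–Schwarz inequality then gives $\|h\partial_h\hat\psi_h\|_n^2\le4\mathcal I(\hat f)+2h^2\int\hat f''^2/\hat f$. Write $\hat f=\varphi_b*p$ with $b=h/\sqrt2$. Since $\hat f''=\varphi_b'*p'$, the same inequality gives
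$$\hat f''^2/\hat f\le(\varphi_b'^2/\varphi_b)*(p'^2/p).$$
The right side has integral $\mathcal I(p)/b^2$. By (3.2), $\|h\partial_h\hat\psi_h\|_n^2\le8\hat{\mathcal I}$.

Given the design and the $|\epsilon_i|$, the signs of the errors are independent and uniform. For an odd function $u$ determined by the conditioning variables, $n^{-1}\sum_{j(i)=j}u(\epsilon_i)$ therefore has conditional second moment at most $\|u\|_n^2/n$. We combine this with
$$\sup Y^2\le C\int Y^2+2\Big(\int Y^2\int\dot Y^2\Big)^{1/2},$$
where the variable is $\log h$ and $h\in\mathcal H_n$. Taking $u=\hat\psi_h$ proves the first assertion. Taking $u=\hat\psi_h-\psi$ proves the second, once we know that $\sup_h\|\hat\psi_h-\psi\|_n\to0$.

To check this, let $u$ be smooth with compact support. Uniformly in $h$,
$$\frac1N\sum_k\hat\psi_h(X_k)u(X_k)=-\int u\hat f'+O(h\hat{\mathcal I}^{1/2})\to\int u'f=E(\psi u)(\epsilon_1).$$
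Since $\mathcal I(\hat f)\to E\psi(\epsilon_1)^2$, it follows that $\|\hat\psi_h-u\|_n^2\le E(\psi-u)^2(\epsilon_1)+o_P(1)$. Now let $u$ approach $\psi$ in $L^2(f)$, and use the law of large numbers for $\|\psi-u\|_n$. ∎

## 4. ASYMPTOTIC BEHAVIOUR OF THE ESTIMATOR

We first allow a general random bandwidth $h(\theta)$, continuous in $\theta$. Put
$$v(\theta)=\tfrac12h(\theta)^2,\qquad S_n=\frac1n\sum_i\psi(\epsilon_i)\nabla\eta(\bar\theta,\xi_i).$$

**Proposition 4.1.** *Suppose that, for some $A$ and with probability tending to one, $h(\theta)\in\mathcal H_n$ for all $\theta\in\Theta$. Then any minimiser $\hat\theta$ of $J^*(\theta)=J(\theta,h(\theta))$ is consistent.*

*Suppose also that* (A3) *holds, and that $v$ is twice differentiable on a fixed neighbourhood of $\bar\theta$, with $\sup|\nabla^2v|\to0$ in probability there. Then*
$$\hat\theta-\bar\theta=M^{-1}S_n-V^{-1}\nabla v(\bar\theta)+o_P(n^{-1/2}+|\nabla v(\bar\theta)|). \tag{4.1}$$

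*Proof.* By (3.1),
$$J^*(\theta)-J^*(\bar\theta)=[J(d,h(\bar\theta))-J(0,h(\bar\theta))]+\int_{v(\bar\theta)}^{v(\theta)}\mathcal I(\hat f)\,dv, \tag{4.2}$$
where the integrand is evaluated at $d=d(\theta)$ and $h=\sqrt{2v}$. The integral is $O(h_n^2\hat{\mathcal I})=o_P(1)$. Lemma 3.2(i) and (A1) then give consistency.

Let $\Delta=\theta-\bar\theta$ and $r_n=n^{-1/2}+|\nabla v(\bar\theta)|$. Since $v$ and $\nabla^2v$ tend uniformly to zero, so does $r_n$. By Lemma 3.2(ii), the integral in (4.2) is $(\mathcal I(f)+o_P(1))(v(\theta)-v(\bar\theta))$ on any shrinking neighbourhood of $\bar\theta$. Expanding the bracket by Lemmas 3.2(ii) and 3.3, we get, uniformly on such neighbourhoods,
$$J^*(\theta)-J^*(\bar\theta)=-\Delta^\top[S_n-\mathcal I(f)\nabla v(\bar\theta)]+\tfrac12\Delta^\top M\Delta+o_P(|\Delta|^2+r_n|\Delta|).$$
Comparison of $\hat\theta$ with $\bar\theta$ gives $\hat\theta-\bar\theta=O_P(r_n)$. Comparison with the minimiser of the quadratic part then gives (4.1). ∎

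**Theorem 4.2.** *Under* (A1)–(A3), *the estimator (1.3) satisfies (1.4). In particular, $\sqrt n\,|\hat\theta_{cv}-\bar\theta|\to\infty$ in probability.*

*Proof.* For $v=\hat h^2/2$, the bounds (2.4) give
$$\nabla_dv=\hat h^2\nabla t\prec h_n^{3/2},\qquad\nabla_d^2v=\hat h^2(\nabla^2t+2\nabla t\nabla t^\top)\prec h_n^{1/2}.$$
Proposition 4.1 therefore applies. By (2.6) and the chain rule, $h_n^{-3/2}\nabla_\theta v(\bar\theta)\xrightarrow{d}\mathcal N(0,\sigma^2V)$. As $n^{-1/2}=o(h_n^{3/2})$, (4.1) yields
$$h_n^{-3/2}(\hat\theta_{cv}-\bar\theta)\xrightarrow{d}\mathcal N(0,\sigma^2V^{-1}).$$
This is (1.4), because $nh_n^5=1/(4\sqrt\pi\|f''\|^2)$. ∎

**Corollary 4.3.** *Assume* (A1)–(A3). *Let $\tilde\theta$ be any $\Theta$-valued statistic, and let $\hat\theta$ minimise $J(\theta,\hat h(\tilde\theta))$ over $\Theta$. Then $\sqrt n(\hat\theta-\bar\theta)\xrightarrow{d}\mathcal N(0,M^{-1})$.*

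*Proof.* By Proposition 2.2, we may apply (4.1) with a constant function $v$. ∎

*Remark 4.4.* For the bandwidths covered by (4.1), the efficient expansion $\hat\theta-\bar\theta=M^{-1}S_n+o_P(n^{-1/2})$ holds if and only if $\nabla\log h(\bar\theta)=o_P(n^{-1/10})$. When the errors have finite variance, the normal reference rule $h(\theta)^2=cn^{-7/5}\sum_ie_i^2$ meets this condition, since its logarithmic gradient at $\bar\theta$ is $O_P(n^{-1/2})$. For cross-validation that gradient is of order $n^{1/10}$.

*Remark 4.5.* Remark 5.6 of [14] conjectures a normal limit with norming $\sqrt{nh_n^\gamma}$ and covariance $M^{-1}$. The limit (1.4) has this form with $\gamma=2$, up to a scalar factor. That conjecture concerns a truncated estimator with a deterministic bandwidth, and we do not address it.

## 5. EXAMPLES

### 5.1. Normal errors

For $\mathcal N(0,s^2)$ errors, $h_n=s(2/(3n))^{1/5}$ and $\|f\|^2/\|f''\|^2=4s^4/3$. The asymptotic covariance in (1.4) is that of the LS estimator multiplied by
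$$\tfrac85\kappa\,(3n/2)^{2/5}\approx1.14\,n^{2/5}.$$
This factor is about $3.8$ at $n=20$, the sample size of the first example in [14], and about $18$ at $n=1000$. These values come from the limit law and are only indicative for small samples.

### 5.2. Student errors

Take the location model $\eta(\theta,\xi)=\theta$, so that $d=\bar\theta-\theta$. Let $f$ be the Student density with $\alpha\in(0,1]$ degrees of freedom. Then (A2) holds and (A3) fails. We shall use
$$|f''|\le Cf,\qquad f(x+y)\le C(1+|y|)^2f(x).$$
Put $\tau_n=n^{-4\alpha/(5(1+\alpha))}$, and note that $\tau_n\ge n^{-2/5}$. Choosing $z=(nh_n)^{1/(1+\alpha)}$ in (3.3) gives
$$h_n^2\hat{\mathcal I}=O_P(\tau_n). \tag{5.1}$$

**Lemma 5.1.** *With overwhelming probability, $h\partial_hJ\ge c\tau_n$ on $D\times\mathcal H_n$. For any $\delta_n\to0$, uniformly over $|d|\le\delta_n$ and $h\in\mathcal H_n$,*
$$J(d,h)-J(0,h)=d\,\partial_dJ(0,h)+\big(\tfrac12\mathcal I(f)+o_P(1)\big)d^2 . \tag{5.2}$$

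*Proof.* *Concentration.* The entropy of a mixture exceeds the average entropy of its components by at least zero and at most the entropy of the weights. Replacing one observation therefore changes $J$ by at most $(\log n+2)/n$.

Let $s_k=\partial_dX_k=\pm1$. Besides (3.1), we have
$$\partial_dJ=-\int\frac{\hat f'}{\hat f}\cdot\frac1N\sum_ks_k\varphi_h(x-X_k)\,dx .$$
It follows that each scaled derivative of $J$ is a linear combination of integrals $\int\hat f\prod_r(u_r/\hat f)$. Here
$$u_r(x)=N^{-1}\sum_kP_{rk}((x-X_k)/h)\,\varphi_h(x-X_k),$$
and the polynomials $P_{rk}$ belong to a finite set that depends only on the order of the derivative. Jensen's inequality gives $\int|u_r/\hat f|^q\hat f\le\max_k\int|P_{rk}|^q\varphi$ for $q\ge1$. By Hölder's inequality, each scaled derivative of $J$ is bounded by a constant.

McDiarmid's inequality [13] and a grid now give $Y:=J-EJ\prec n^{-1/2}$. Apply the interpolation inequality
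$$\|Y^{(j)}\|_\infty\le C_k\big(\|Y\|_\infty+\|Y\|_\infty^{1-j/k}\|Y^{(k)}\|_\infty^{j/k}\big)$$
with $k$ large, once in the variable $d/h$ and once in $\log h$. We obtain
$$\partial_d^2Y\prec n^{-1/10},\qquad h\partial_hY\prec n^{-1/2}.$$
Since $EJ$ is even in $d$, it remains to prove
$$h^2E\mathcal I(\hat f)\ge c\tau_n,\qquad EJ(d,h)-EJ(0,h)=(\tfrac12\mathcal I(f)+o(1))d^2 .$$

*The first estimate.* Let $x\in[x_0,2x_0]$, where $x_0=C_0(nh)^{1/(1+\alpha)}$. Let $\Omega_i$ be the event that $e_i\in[x-2h,x-h]$ and that the sum of $(\varphi+|\varphi'|)((x-X_k)/h)$, over the $N-2$ points other than $\pm e_i$, is at most $\varphi(2)/2$. These events are disjoint.

The expectation of that sum is at most $Cnhf(x)\le CC_0^{-1-\alpha}$. For $C_0$ large, independence and Markov's inequality give $P(\Omega_i)\ge chf(x)$. On $\Omega_i$ the contribution of $-e_i$ is negligible, so $Nh^2|\hat f'(x)|\ge c$ and $Nh\hat f(x)\le1$. Hence $E\hat f'(x)^2/\hat f(x)\ge cf(x)/h^2$. Integration over $[x_0,2x_0]$ proves the first estimate.

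*The second estimate.* The function $\hat f$ has the law of the symmetrized estimate built from $n$ independent draws from $g_d$. Replace $g_d$ by $f+\lambda(g_d-f)$, with $0\le\lambda\le1$. Let $\hat f_-$ be the contribution of draws $2,\dots,n$, and let $q_y=\frac12[\varphi_h(\cdot-y)+\varphi_h(\cdot+y)]$. Differentiating the product measure, and dropping terms that do not depend on the first draw $y$, gives
$$\frac{d}{d\lambda}EJ=\int(g_d-f)(y)\Psi(y)\,dy,\qquad \Psi(y)=-\int_0^1\!\!\int\varphi(z)\,E\log\Pi\;dz\,ds,$$
where $\Pi=\hat f_-(x)+sq_y(x)/n$ and $x=y+hz$.

We have $E\hat f_-(x)\asymp f(x)$ and $\mathrm{Var}\,\hat f_-(x)\le Cf(x)/(nh)$. Therefore
$$E\Pi\le C,\qquad P\{\Pi<cf(x)\}\le\min\{1,C/(nhf(x))\}.$$
Also $\Pi\ge s\varphi(z)/(2nh)$ always. Since $\log(nh)\le\log_+(nhf(x))+|\log f(x)|$, these bounds give
$$E\log^2\Pi\le C\big(1+|\log f(y)|+z^2+|\log s|\big)^2 .$$
As $n\to\infty$ and $d\to0$, $\Pi\to f(y)$ in probability. Hence $\Psi(y)\to-\log f(y)$, with $|\Psi|\le C(1+|\log f|)$. Finally, $(g_d-f)/d^2$ tends to $f''/2$ and is bounded by $Cf$. Dominated convergence gives the limit $-\frac12\int f''\log f=\frac12\mathcal I(f)$. The argument applies along any sequence of values of $(d,h)$, so the convergence is uniform. ∎

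For very heavy tails the estimator moves much further than $h_n$, and we need the extremes of $\hat h$. Put $h=h_n$, $\nu^2=2\|\Lambda\|^2\|f\|^2$ and $k_d(x,y)=\Lambda_h(x+y+2d)$, and define
$$Z(d)=\frac{h^{1/2}}{n\nu}\sum_{i\ne i'}k_d^\circ(\epsilon_i,\epsilon_{i'}).$$
The differences $e_i-e_{i'}$ do not depend on $d$. Thus (2.5) gives
$$t(d)-t(d')=-\frac{\nu h^{1/2}}{5R}[Z(d)-Z(d')]+O(d^2+d'^2)+O_\prec(h). \tag{5.3}$$

**Lemma 5.2.** *For $0<\beta<1/5$, in probability,*
$$(\log n)^{-1/2}\max_{|d|\le n^{-\beta}}Z(d)\to\sqrt{2(1/5-\beta)} .$$

*Proof.* Fix a small $\delta>0$. Call $d$ and $d'$ *separated* if $|d-d'|\ge n^\delta h$. Write $Z(d)$ as the sum of the martingale differences
$$\zeta_i(d)=\frac{2h^{1/2}}{n\nu}\sum_{i'<i}k_d^\circ(\epsilon_i,\epsilon_{i'}).$$
Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each initial segment of the sample. It shows that the supremum of $|\zeta_i(d)|$ over the value of $\epsilon_i$ is $\prec(nh)^{-1/2}\asymp n^{-2/5}$.

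Let $G(y,y')=Ek_d^\circ(\epsilon,y)k_{d'}^\circ(\epsilon,y')$. The predictable covariation of $Z(d)$ and $Z(d')$ is
$$\frac{4h}{n^2\nu^2}\sum_{i,i'}(n-\max(i,i'))\,G(\epsilon_i,\epsilon_{i'}).$$
The kernel $G$ is canonical, and $|G|\le C+C(|\Lambda|*|\Lambda|)_h(y-y'+2d-2d')$. By (2.2), the terms with $i\ne i'$ contribute $O_\prec(h^{1/2})$. By Hoeffding's inequality, the others contribute $2h\nu^{-2}Ek_d^\circ k_{d'}^\circ+O_\prec(n^{-1/2})$. This leading term is $1+O(h+n^{-\beta})$ when $d=d'$, and $O(h)$ for separated points.

There is thus an event $\Omega$ of overwhelming probability on which all the bounds on the increments are at most $n^{-1/3}$, and these covariations are within $n^{-c}$ of $1$ and $0$ respectively. We claim that, uniformly for $|\lambda|,|\lambda'|\le C\sqrt{\log n}$, and for separated points or $\lambda'=0$,
$$E\big[e^{\lambda Z(d)+\lambda'Z(d')}1_\Omega\big]=(1+o(1))e^{(\lambda^2+\lambda'^2)/2}. \tag{5.4}$$

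To see this, put $\zeta_i=\lambda\zeta_i(d)+\lambda'\zeta_i(d')$. Stop before the bound on an increment fails, or the predictable variation exceeds a large multiple of $\log n$. Both conditions are predictable, and no stopping occurs on $\Omega$. The stopped product $\mathcal M=\prod_ie^{\zeta_i}/E[e^{\zeta_i}\mid\epsilon_1,\dots,\epsilon_{i-1}]$ has mean one and second moment at most $n^C$. Hence $E\mathcal M1_\Omega\to1$ by the Cauchy–Schwarz inequality. On $\Omega$, Taylor's formula shows that the logarithm of its denominator is $(\lambda^2+\lambda'^2)/2+o(1)$. This proves (5.4).

For the upper bound, (5.4) gives $P(Z(d)>u,\Omega)\le2e^{-u^2/2}$ for $0\le u\le C\sqrt{\log n}$. Take a union bound over a grid of mesh $hn^{-\delta}$, which has $O(n^{1/5-\beta+\delta})$ points. The discretisation error tends to zero, because $Z'\prec1/h$ by Lemma 2.1.

For the lower bound we use the truncated second moment method. Take $K\asymp n^{1/5-\beta-\delta}$ separated points $d_l$. Set $\lambda^2=2(1/5-\beta-2\delta)\log n$, $b=(\log n)^{1/4}$, and
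$$Y_l=e^{\lambda Z(d_l)-\lambda^2/2}\,1\{|Z(d_l)-\lambda|\le b\}\,1_\Omega .$$
Using (5.4) at $\lambda$ and $\lambda\pm b$, we get $EY_l\ge1-o(1)-3e^{-b^2/2}$. Also $EY_lY_{l'}\le1+o(1)$ for $l\ne l'$, and $EY_l^2\le2e^{\lambda^2/2+b\lambda}=o(K)$. Therefore
$$P\Big(\sum Y_l>0\Big)\ge\frac{(E\sum Y_l)^2}{E(\sum Y_l)^2}\to1 .$$
On this event $\max Z\ge\lambda-b$. Letting $\delta\to0$ completes the proof. ∎

**Theorem 5.3.** *In the location model with Student errors having $\alpha\in(0,1]$ degrees of freedom, $|\hat\theta_{cv}-\bar\theta|=n^{-r(\alpha)+o_P(1)}$, where*
$$r(\alpha)=\begin{cases}\dfrac{7\alpha-1}{10(1+\alpha)},&3/5\le\alpha\le1,\\[3mm]\dfrac{9\alpha+1}{20(1+\alpha)},&0<\alpha\le3/5 .\end{cases}$$

*Proof.* Write $h=h_n$, $\hat d=\bar\theta-\hat\theta_{cv}$ and $\rho=n^{-r(\alpha)}$. Then
$$\rho\asymp\min(\tau_nh^{-1/2},\ \tau_n^{1/2}h^{1/4}).$$
Proposition 4.1 gives $\hat d\to0$ in probability. Lemma 3.3 and (5.1) give $\sup_{\mathcal H_n}|\partial_dJ(0,\cdot)|=O_P(n^{-1/5}\rho)$.

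*Upper bound.* By (4.2), (5.1) and (5.2), the inequality $J^*(\hat\theta_{cv})\le J^*(\bar\theta)$ implies
$$(\tfrac12\mathcal I(f)+o_P(1))\hat d^2\le O_P(n^{-1/5}\rho)|\hat d|+O_P(\tau_n)|t(\hat d)-t(0)| .$$
By (2.4) and (2.5), the last factor is at most $O_\prec(h^{-1/2})|\hat d|$, and also at most $C\hat d^2+O_\prec(h^{1/2})$. Since $\tau_n\to0$, we get $P(|\hat d|\le n^\delta\rho)\to1$ for every $\delta>0$.

*Lower bound.* Fix a small $\delta>0$. We claim that, with probability tending to one, some $d_*$ with $|d_*|\le n^{-\delta}\rho$ satisfies
$$t(d_*)\le\min_{|d|\le n^{-2\delta}\rho}t(d)-n^{-3\delta/2}\rho^2/\tau_n . \tag{5.5}$$

Suppose first that $\alpha\ge3/5$. Then $\rho=O(h)$ and $\rho^2/\tau_n\asymp\rho h^{-1/2}$. By (2.6), $|t'(0)|\ge n^{-\delta/4}h^{-1/2}$ with probability tending to one. Take $d_*=-n^{-\delta}\rho\,\mathrm{sign}\,t'(0)$. By (2.4),
$$t(d_*)-t(0)\le-n^{-5\delta/4}\rho h^{-1/2}+O_\prec(n^{-2\delta}\rho h^{-1/2}).$$
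On the smaller interval, $t(d)-t(0)\prec n^{-2\delta}\rho h^{-1/2}$. This proves (5.5).

Suppose next that $\alpha<3/5$. Then $1/20<r(\alpha)<1/5$, so $\rho^2=o(h^{1/2})$, and $\rho^2/\tau_n\asymp h^{1/2}$. Apply Lemma 5.2 with $\beta=r(\alpha)+\delta$ and with $\beta=r(\alpha)+2\delta<1/5$. By (5.3), the minima of $t$ on the two intervals differ by at least $c\sqrt{h\log n}$. This again proves (5.5).

Now suppose that (5.5) holds and that $|\hat d|\le n^{-2\delta}\rho$. Move first from $\hat d$ to $d_*$ at the bandwidth $\hat h(\hat d)$, and then change the bandwidth to $\hat h(d_*)$. By Lemma 5.1,
$$J(d_*,\hat h(d_*))-J(\hat d,\hat h(\hat d))\le O_P(n^{-2\delta}\rho^2)-cn^{-3\delta/2}\rho^2 .$$
The right side is negative with probability tending to one, which contradicts the definition of $\hat d$. Hence $P(|\hat d|>n^{-2\delta}\rho)\to1$. ∎

*Remark 5.4.* We have $r(1)=3/10$, $r(3/5)=1/5$ and $r(0+)=1/20$. Re-selection is again the main cause. With the bandwidth fixed as in Corollary 4.3, Lemma 3.3 and (5.1)–(5.2) bound the error by $O_P(\tau_n^{1/2}n^{-3/10})$. This is $o_P(n^{-3/10})$ for every $\alpha$, and $O_P(n^{-1/2})$ for Cauchy errors.

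## 6. CONCLUSIONS AND FURTHER DEVELOPMENTS

Under (A1)–(A3), the consistency theory of [14] cannot be strengthened to efficiency, or even to root-$n$ consistency, for the estimator (1.3). Its exact rate is $n^{-3/10}$. Without (A3), no exponent larger than $1/20$ can be guaranteed for all smooth symmetric densities with finite Fisher information. Under (A1)–(A3) the remedy is to cross-validate once and keep the bandwidth, which also saves computation.

The proofs use the Gaussian kernel, a finitely supported design, and cross-validation on the symmetrized residuals. They do not cover cross-validation on the unsymmetrized residuals, for which $\hat h$ is constant in the location model. Nor do they cover the uniform and Laplace errors simulated in [14], which violate (A2). The limit laws behind Theorem 5.3 also remain to be determined.
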